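# Minimax Score Conversion for Data Harmonization from Unpaired Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score conversion is the task of predicting a person's result on one test from their result on another test of the same trait. When nobody has taken both tests, a method going back to Lord estimates the latent distribution behind each test and matches the two by quantiles. These distributions are not identifiable. We determine how accurately the conversion can nevertheless be learned from two binomial tests with $N$ items, each taken by $n$ people. For positive latent densities of smoothness $\alpha$, the conversion is identified to order $N^{-1-2\alpha}$, the square of the bound supplied by mixing distribution estimation. We find the minimax risk for all $N\le n$. It has up to three regimes: in two we obtain the order up to constants, and in the third we obtain the exact exponent, which depends on the relative efficiency of the tests. We also prove that the regularized nonparametric maximum likelihood estimator of Wilkins-Reeves, Chen and Chan attains this rate over a polynomial range of test lengths. For short tests it does so with the penalty $\mu=n^{-1/2}$, whatever the smoothness.

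**Keywords:** Data Harmonization, Latent Trait Model, Binomial Mixture, Partial Identification, Minimax Rate.

## 1. Introduction

Long-running studies often replace one instrument by another, and their records can be combined only if scores can be converted. For example, in 2015 the National Alzheimer's Coordinating Center replaced one 30-point cognitive test by another. Thousands of participants have a score on one of the two, but only a few hundred have both. The conversion must therefore be learned essentially from unpaired samples.

Lord (1965) proposed to predict the joint distribution of two tests from their marginals, by assuming binomial errors and matching the quantiles of the true scores. Wilkins-Reeves, Chen and Chan (2021) developed a nonparametric version, in which each latent distribution is fitted by a regularized likelihood. They studied the computation of this estimator and found empirically that a small penalty improves the conversion. Their work leaves the main statistical question open. A test with $N$ items reveals only $N$ moments of its latent distribution, so how well can their method, or any method, recover the conversion?

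Existing theory concerns the latent distribution itself. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) obtained the Wasserstein rates $1/N$ and $(N\log n)^{-1/2}$ for binomial mixtures. Lee and Kennedy (2026) found the pointwise minimax rate for a smooth binomial mixing density. In unlinked regression, Rigollet and Weed (2019) and Durot and Mukherjee (2024) related the estimation of a monotone link to deconvolution. The conversion is a different target, because it depends nonlinearly on two mixing distributions and is blurred by both measurement errors. To our knowledge its minimax risk has not been studied.

In this paper we show that the risk has three sources. Latent detail too fine for the tests to resolve enters only at second order, so the conversion can be far more accurate than the deconvolution bounds suggest. Detail at the edge of resolution enters at first order, damped by a power equal to the smallest share of the total Fisher information held by one test. Finally, ordinary sampling error in the quantiles is magnified as the tests become more precise. We prove matching lower bounds for all three.

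Several of our tools are borrowed. The Legendre–Hahn diagonalization is due to Derriennic (1981) and is also the basis of Lee and Kennedy (2026). Bounds on the Wasserstein distance by a negative Sobolev norm appear in Peyre (2018). Exponents given by a ratio of variances are known in the deconvolution of supersmooth densities (Lacour, 2006; Kim and Sen, 2026). Here such an exponent arises from the target, although the densities have only finite smoothness. Our result for unrestricted distributions uses Chebyshev moment regression (Musco et al., 2024) and the moment matching construction of Lepski, Nemirovski and Spokoiny (1999).

Section 2 introduces the model and the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplement that follows the references.

## 2. Methods

Let $F$ and $G$ be distributions on $[0,1]$. Following Wilkins-Reeves, Chen and Chan (2021), and working within one covariate stratum, we generate two scores by
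$$
\Omega\sim U(0,1),\qquad \gamma=F^{-1}(\Omega),\qquad \zeta=G^{-1}(\Omega),\qquad Y\sim p_A(\cdot|\gamma),\qquad Z\sim p_A(\cdot|\zeta).
$$
The scores are independent given $\Omega$, and $p_A(y|\gamma)=\binom Ny\gamma^y(1-\gamma)^{N-y}$. They are *harmonizable* if $F$ and $G$ are continuous and strictly increasing, in which case $\zeta=\phi(\gamma)$ with $\phi=G^{-1}\circ F$. Their joint distribution is
$$
J_{F,G}(y,z)=\int_0^1p_A\big(y|F^{-1}(u)\big)\,p_A\big(z|G^{-1}(u)\big)\,du,
$$
with marginals $p_F$ and $p_G$. We observe $n$ independent draws from $p_F$ and, independently, $n$ draws from $p_G$. Throughout, $n\ge3$, $1\le N\le n$, and
$$
m=\min\{N,\log n\},\qquad K=\sqrt{Nm}.
$$

### 2.1. Latent Trait Models

The relative efficiency of two tests is the ratio of their Fisher informations for the common trait (Lord, 1980). Here it equals
$$
\mathrm{RE}(\gamma)=\phi'(\gamma)^2\,\frac{\gamma(1-\gamma)}{\phi(\gamma)(1-\phi(\gamma))}.
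$$
We write $C^\alpha$ for the functions with $\lceil\alpha\rceil-1$ bounded derivatives, the last of which is Hölder with exponent $\alpha-\lceil\alpha\rceil+1$.

**Definition 2.1 (Regular Pairs).** Fix $\alpha>0$, $\rho>1$ and $L\ge2$. Let $\mathcal F$ be the set of distributions with a density $f$ such that $f\ge1/L$ and $\|f\|_{C^\alpha}\le L$. Let $\mathcal H$ be the set of pairs in $\mathcal F\times\mathcal F$ with $1/\rho\le\mathrm{RE}\le\rho$ on $(0,1)$. The **information share** is
$$
\kappa=\frac1{1+\rho}.
$$

Thus each test holds at least a fraction $\kappa$ of the total information at every ability level. Every pair in $\mathcal F\times\mathcal F$ satisfies the efficiency condition with $\rho=L^8$, so the condition only names a constant. For the lower bounds we assume that $L$ exceeds a constant $L_0(\alpha,\rho)$.

### 2.2. Latent Trait Estimators

Let $\hat p$ be the empirical distribution of the first sample. The second sample is treated in the same way.

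**Estimator 1: Regularized maximum likelihood.** The estimator $\hat F_\mu$ of Wilkins-Reeves, Chen and Chan (2021) maximizes
$$
\sum_y\hat p(y)\log p_{F'}(y)-\mu\,\mathcal D(P_U\|F')
$$
over all distributions $F'$ on $[0,1]$. Here $P_U$ is the uniform distribution and $\mathcal D$ is the Kullback–Leibler divergence.

**Estimator 2: Minimum distance.** Let $Q_0,\dots,Q_N$ be the orthonormal (Hahn) polynomials for the uniform distribution on $\{0,\dots,N\}$. The estimator $\tilde F$ solves the convex problem
$$
\min_{F'\in\mathcal F}\ \sum_{k=1}^Nv_k\Big(\sum_yQ_k(y)\{p_{F'}(y)-\hat p(y)\}\Big)^2,\qquad v_k=\frac1{k^2}+\frac{\sqrt N}{N+k^2}.
$$

### 2.3. Score Conversion

The true conversion is $p(z|y)=J_{F,G}(y,z)/p_F(y)$. We assess an estimate $\hat p(z|y)$ by its average total variation error, and define the minimax risk accordingly:
$$
\mathcal L=\sum_yp_F(y)\,\big\|\hat p(\cdot|y)-p(\cdot|y)\big\|_{TV},\qquad \mathcal R_{n,N}=\inf_{\hat p(\cdot|\cdot)}\ \sup_{(F,G)\in\mathcal H}\mathbb E\,\mathcal L .
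$$
The loss $\mathcal L$ is the largest error in the probability of an event concerning $(Y,Z)$ when $Z$ is imputed from $Y$.

Estimates $\hat F,\hat G$ give a *plug-in conversion*, the conditional distribution of $Z$ given $Y$ under $J_{\hat F,\hat G}$. By the triangle inequality, its loss satisfies
$$
\mathcal L\le\|p_{\hat F}-p_F\|_{TV}+\|J_{\hat F,\hat G}-J_{F,G}\|_{TV}\le2\|J_{\hat F,\hat G}-J_{F,G}\|_{TV}.\tag{1}
$$

## 3. Accuracy of score conversion

Constants in $\lesssim$ and $\asymp$ may depend on $\alpha,\rho,L$ and on other fixed parameters of a statement. They never depend on $n$, $N$, $\mu$ or $(F,G)$.

### 3.1. Identification

We first ask how much ambiguity remains when both score distributions are known exactly.

**Theorem 3.1.** *For all $N\ge1$,*
$$
\sup\Big\{\|J_{F,G}-J_{F',G'}\|_{TV}:\ (F,G),(F',G')\in\mathcal H,\ p_F=p_{F'},\ p_G=p_{G'}\Big\}\asymp N^{-1-2\alpha}.
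$$

The latent quantiles are identified to within $N^{-1-\alpha}$, and the measurement error has size $N^{-1/2}$. A Lipschitz argument therefore gives the bound $N^{-1/2-\alpha}$. The true order is its square.

### 3.2. The minimax rate

Our main result is stated in terms of
$$
r(\kappa)=\frac{1}{N^{\alpha}m^{1+\alpha}}+\frac1{N^{\alpha/2}}\left(\frac{N^{\alpha+1/2}}{n}\right)^{\kappa/2}+\sqrt{\frac Nn}.
$$

**Theorem 3.2.** *Let $0<\kappa_-<\kappa<\kappa_+<1$. Then, for all $N\le n$,*
$$
r(\kappa_+)\ \lesssim\ \mathcal R_{n,N}\ \lesssim\ r(\kappa_-).
$$
*The upper bound is attained by the plug-in conversion of Estimator 2.*

The bounds agree up to constants whenever the middle term is smaller than the sum of the other two by a power of $n$. They always determine the exponent.

**Corollary 3.3.** *If $N=n^{\tau+o(1)}$ with $0\le\tau\le1$, then $\mathcal R_{n,N}=n^{-s(\tau)+o(1)}$, where*
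$$
s(\tau)=\min\left\{\alpha\tau,\ \ \frac{1+(\rho\alpha-\frac12)\tau}{2(1+\rho)},\ \ \frac{1-\tau}2\right\}.
$$

If $\rho\alpha\le1/2$, the middle expression can be omitted. The best rate is then $n^{-\alpha/(2\alpha+1)+o(1)}$, reached at $\tau=1/(2\alpha+1)$. If $\rho\alpha>1/2$, the three expressions are active in turn, with transitions at
$$
\tau_1=\frac1{(2+\rho)\alpha+1/2},\qquad\tau_2=\frac1{\alpha+1+1/(2\rho)},
$$
and the best rate is reached at $\tau_2$.

**Remark.** The following heuristic explains $\kappa$. On the variance stabilizing scale, one test damps a latent oscillation of frequency $k$ by $e^{-k^2/2N}$. The pair $(Y,Z)$ carries up to $1/\kappa$ times as much information, so the joint distribution damps it only by $e^{-\kappa k^2/2N}$. An oscillation can thus be undetectable in the unpaired data and still affect the conversion.

### 3.3. Selection of $\mu$

Estimator 1 imposes no smoothness constraint. It nevertheless exploits whatever smoothness is present.

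**Theorem 3.4.** *Fix $b>0$ and $0<\kappa_-<\kappa$. If*
$$
K^{1+2\alpha}/n\ \le\ \mu\ \le\ n^{-b}N^{-1-\alpha},\tag{2}
$$
*then the plug-in conversion of Estimator 1 satisfies*
$$
\sup_{\mathcal H}\mathbb E\,\mathcal L\lesssim N^{-\alpha}m^{-1-\alpha}+N^{-\alpha/2}\mu^{\kappa_-/2}.
$$
*In particular, the following hold for $N\le n^\tau$ and large $n$.*

*(a) If $\tau<1/(2\alpha+3/2)$, the choice $\mu=K^{1+2\alpha}/n$ has risk $\lesssim r(\kappa_-)$.*

*(b) If $\tau<\min\{1/(2\alpha+2),\ \kappa/(2\alpha)\}$, the choice $\mu=n^{-1/2}$ has risk $\lesssim N^{-\alpha}m^{-1-\alpha}\asymp\mathcal R_{n,N}$.*

When $N=n^{o(1)}$, part (b) gives a single estimator that is minimax up to constants for every $\alpha$, $\rho$ and $L$.

**Remark.** The penalty matters. Suppose that $F$ and $G$ are uniform and that the score distributions are known exactly. Some maximizers of the unregularized likelihood then give a conversion with loss at least $c/N$ (Section C.2).

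### 3.4. Conversion without regularity

**Theorem 3.5.** *Over all harmonizable pairs, the minimax risk is of order $m^{-1/2}+\sqrt{N/n}$.*

Harmonizability alone therefore permits consistent conversion, but at best at the rate $(\log n)^{-1/2}$.

## 4. Discussion

We have shown that non-identifiability of the latent distributions limits score conversion much less than the deconvolution bounds suggest, provided that the latent densities are positive and smooth. The results also justify the regularized likelihood and give a scale for its penalty. Wilkins-Reeves, Chen and Chan evaluate conversions by cross entropy. By Pinsker's inequality the excess cross entropy is at least $2\mathcal L^2$, so our lower bounds, squared, apply to that criterion. We have not proved upper bounds for it.

Some other questions remain. In the middle regime we determine the risk only up to a factor $n^{o(1)}$. Theorem 3.4 does not cover the longest tests, where our optimal estimator uses $\alpha$ and $L$. Finally, we have treated binomial tests of equal length, and other measurement models and continuous covariates would need further work.

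## References

Derriennic, M.-M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory* **31** 325–343.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Durot, C. and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

Lacour, C. (2006). Rates of convergence for nonparametric deconvolution. *C. R. Math. Acad. Sci. Paris* **342** 877–882.

Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

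Lord, F. M. (1965). A strong true-score theory, with applications. *Psychometrika* **30** 239–270.

Lord, F. M. (1980). *Applications of Item Response Theory to Practical Testing Problems*. Erlbaum.

Musco, C., Musco, C., Rosenblatt, L. and Singh, A. V. (2024). Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* **24** 1489–1501.

Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* **8** 691–717.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

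Wilkins-Reeves, S., Chen, Y.-C. and Chan, K. C. G. (2021). Data harmonization via regularized nonparametric mixing distribution estimation. arXiv:2110.06077.

---

# Supplement

## A. Supplemental Lemmas

We use two classical approximation theorems (DeVore and Lorentz, 1993). By Jackson's theorem, a function of unit $C^\alpha$ norm is uniformly within $Ck^{-\alpha}$ of a polynomial of degree at most $k$. The same holds for periodic functions and trigonometric polynomials. By Bernstein's theorem, the uniform distance from $|x-\frac12|$ to the polynomials of degree $k$ on $[0,1]$ is at least $c/k$.

**Legendre coefficients.** Let $P_k$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $|P_k|\le\sqrt{2k+1}$ and $-(\gamma(1-\gamma)P_k')'=k(k+1)P_k$. By Derriennic (1981), as restated in Lemma 1 and Section 4.1 of Lee and Kennedy (2026),
$$
\sum_yQ_k(y)\,p_A(y|\gamma)=\lambda_kP_k(\gamma),\qquad\lambda_k^2=\prod_{i=1}^k\frac{N+1-i}{N+1+i}\qquad(k\le N).
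$$
Put $\lambda_k=0$ for integers $k>N$, and $\lambda_k=\lambda_{\lfloor k\rfloor}$ for real $k$. Since $x\le\operatorname{artanh}x\le x/(1-x^2)$, for integers $k\le N$ we have
$$
\frac{k(k+1)}{N+1}\le\log\frac1{\lambda_k^2}\le\frac{k(k+1)}{N+1}\Big(1-\frac{k^2}{(N+1)^2}\Big)^{-1}.\tag{3}
$$
In particular $\lambda_k\asymp1$ for $k\le\sqrt N$. For two distributions $F',F$, define
$$
\Delta_k=\int P_k\,d(F'-F),\qquad D_k^2=\sum_{1\le i\le k}\frac{\Delta_i^2}{i(i+1)}.
$$
Then
$$
p_{F'}(y)-p_F(y)=\frac1{N+1}\sum_{k=1}^N\lambda_k\Delta_kQ_k(y).\tag{4}
$$

**Angular coordinates.** Write $\gamma=\sin^2(\theta/2)$ and $\zeta=\sin^2(\omega/2)$ with $\theta,\omega\in[0,\pi]$. Polynomials in $\gamma$ are cosine polynomials in $\theta$ of the same degree. For such a polynomial $u$, the Legendre equation gives $\sum_ii(i+1)\langle u,P_i\rangle^2=\int(du/d\theta)^2d\gamma$. Hence, by Cauchy–Schwarz,
$$
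\Big|\int u\,d(F'-F)\Big|\le D_k\,\|du/d\theta\|_\infty\qquad\text{if }\deg u\le k.\tag{5}
$$
Let $\theta_F(\cdot)$ be the quantile function of $\theta$ under $F$, and put
$$
W^2=\int_0^1\{\theta_{F'}(u)-\theta_F(u)\}^2du,\qquad U(\theta)=(F'-F)\big(\sin^2(\theta/2)\big).
$$

**Lemma A.1.** *If $F\in\mathcal F$ and $F'$ is arbitrary, then*
$$
W^2\lesssim\int_0^\pi\frac{U(\theta)^2}{\sin\theta+|U(\theta)|^{1/2}}\,d\theta.\tag{6}
$$
*If also $F'\in\mathcal F$, then $W\lesssim D_k+k^{-1-\alpha}$ for all $k\ge1$.*

*Proof.* Write $\{\theta_{F'}(u)-\theta_F(u)\}^2$ as the integral of $2|\theta-\theta_F(u)|$ over the $\theta$ between the two quantiles. For fixed $\theta$, the contributing $u$ lie between the values of the two distribution functions at $\theta$, an interval of length $|U(\theta)|$. For such $u$, let $d=|\theta-\theta_F(u)|$. The bound $f\ge1/L$ gives $|U(\theta)|\gtrsim d(\sin\theta+d)$, so $d\lesssim|U|/(\sin\theta+|U|^{1/2})$. Fubini's theorem yields (6).

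If $F'\in\mathcal F$, then $F'-F=-\sum_i\Delta_i\gamma(1-\gamma)P_i'/\{i(i+1)\}$, and orthogonality gives $\int U^2/\sin\theta\,d\theta=D_\infty^2/2$. Jackson's theorem gives $\sum_{i>k}\Delta_i^2\lesssim k^{-2\alpha}$, which proves the second claim. ∎

**Test functions.** For an array with $|A(y,z)|\le1$, define
$$
h(\gamma,\zeta)=\sum_{y,z}A(y,z)\,p_A(y|\gamma)\,p_A(z|\zeta),
$$
and let $H(\theta,\omega)$ be the same function in angular coordinates. For complex $\theta$, with $\gamma=\sin^2(\theta/2)$,
$$
|\gamma|+|1-\gamma|=\cosh(\operatorname{Im}\theta).\tag{7}
$$
The binomial theorem therefore gives $|H(\theta+i\eta_1,\omega+i\eta_2)|\le e^{N(\eta_1^2+\eta_2^2)/2}$ for real $\theta,\omega,\eta_1,\eta_2$. By Cauchy's estimate with radius $N^{-1/2}$, for fixed $j,l$ and $\varepsilon>0$,
$$
|\partial_1^j\partial_2^lH(\theta+i\eta_1,\omega+i\eta_2)|\lesssim N^{(j+l)/2}e^{(1+\varepsilon)N(\eta_1^2+\eta_2^2)/2}.\tag{8}
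$$

For $(F,G)\in\mathcal H$, let $\Phi$ be the map $\phi$ in angular coordinates. Extend it to an odd function with $\Phi(\theta+2\pi)=\Phi(\theta)+2\pi$. Then $\Phi'(\theta)^2=\mathrm{RE}(\sin^2(\theta/2))\le\rho$. By the inverse function theorem, $\phi'$ is bounded in $C^\alpha$ and bounded away from zero. So are $\phi(\gamma)/\gamma=\int_0^1\phi'(v\gamma)\,dv$ and $(1-\phi(\gamma))/(1-\gamma)$. It follows that $\|\Phi'\|_{C^\alpha(\mathbb R)}\lesssim1$.

For small $\varepsilon>0$, fix an even Schwartz function $\mathcal K$ whose Fourier transform equals one on $[-1+\varepsilon,1-\varepsilon]$ and vanishes outside $[-1,1]$. Put $\mathcal K_k(t)=k\mathcal K(kt)$. The information share enters through the next lemma.

**Lemma A.2.** *Let $0<\kappa'<\kappa$ and $w(\theta)=\partial_1H(\theta,\Phi(\theta))$. If $\varepsilon$ is small enough, then for all $k\ge\sqrt N$,*
$$
\|w-\mathcal K_k*w\|_\infty\lesssim\sqrt N\,e^{-\kappa'k^2/2N}+Nk^{-1-\alpha}.
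$$

*Proof.* **Reduction to a straight line.** Fix $\theta_0$, and put $R=\Phi'(\theta_0)$ and $j_0=\lceil\alpha\rceil$. Then
$$
\Phi(\theta_0+t)=\Phi(\theta_0)+Rt+\Pi(t)+O(|t|^{1+\alpha}),
$$
where $\Pi$ is a polynomial with bounded coefficients and with terms of degrees $2,\dots,j_0$ only. Let $u_j(t)=\partial_1\partial_2^jH(\theta_0+t,\Phi(\theta_0)+Rt)$. By (8) and Taylor's theorem,
$$
w(\theta_0+t)=\sum_{j<j_0}\frac{\Pi(t)^j}{j!}u_j(t)+O\big(N|t|^{1+\alpha}+N^{(j_0+1)/2}|\Pi(t)|^{j_0}\big).
$$
Integrated against $|\mathcal K_k|$, the error is $\lesssim Nk^{-1-\alpha}+N^{(j_0+1)/2}k^{-2j_0}$. This is $\lesssim Nk^{-1-\alpha}$ because $k\ge\sqrt N$.

**Removing high frequencies.** Each $u_j$ is a finite sum $\sum_lc_le^{ilt}$ with real frequencies $l$. Since $1+R^2\le1/\kappa$, (8) gives
$$
|u_j(t+i\eta)|\lesssim N^{(j+1)/2}e^{B\eta^2/2},\qquad B=(1+\varepsilon)N/\kappa.
$$
Let $\sigma=(1-2\varepsilon)k$. We claim that $u_j=u_j^{\rm lo}+u_j^{\rm hi}$, where $u_j^{\rm lo}$ has frequencies in $[-\sigma,\sigma]$ and
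$$
\|u_j^{\rm hi}\|_\infty\lesssim N^{(j+1)/2}e^{-\sigma^2/2B}.\tag{9}
$$
If $\sigma^2<B$, take $u_j^{\rm lo}=0$. Otherwise put $\eta=\sigma/B$, so that $\sigma\eta\ge1$. Let $g_0(x)$ equal $0$ for $x\le-1$, $1+x$ on $[-1,0]$, and $e^{-x}$ for $x\ge0$. As $g_0$ and $g_0'$ are square integrable, $g_0$ is the Fourier transform of an integrable function. The multiplier $g(l)=e^{-\sigma\eta}g_0(\eta(l-\sigma))$ thus has norm $\lesssim e^{-\sigma\eta}$ on bounded functions.

Apply $g(l)$ to $u_j(\cdot-i\eta)$ and $g(-l)$ to $u_j(\cdot+i\eta)$, and call the sum $u_j^{\rm hi}$. Its coefficient at any $|l|\ge\sigma$ is $c_l$. Its norm is $\lesssim N^{(j+1)/2}e^{-\sigma\eta+B\eta^2/2}$, which is (9).

**Conclusion.** The Fourier transform of $\mathcal K_k$ equals one near $[-\sigma,\sigma]$. Therefore $\int\mathcal K_k\Pi^ju_j^{\rm lo}=(\Pi^ju_j^{\rm lo})(0)$. This is zero for $j\ge1$, and it is $w(\theta_0)-u_0^{\rm hi}(0)$ for $j=0$. By (9), all terms involving $u_j^{\rm hi}$ add up to at most
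$$
C\sum_{j<j_0}k^{-2j}N^{(j+1)/2}e^{-\sigma^2/2B}\lesssim\sqrt Ne^{-\sigma^2/2B}.
$$
It remains to choose $\varepsilon$ with $(1-2\varepsilon)^2\kappa/(1+\varepsilon)\ge\kappa'$. ∎

We next derive a deterministic stability bound for the joint distribution.

**Lemma A.3.** *Let $(F,G)\in\mathcal H$ and $0<\kappa'<\kappa$, and put $E_j=\sqrt Ne^{-\kappa'j^2/2}+N^{(1-\alpha)/2}j^{-1-\alpha}$. For arbitrary distributions $F',G'$ and any integer $j_*\ge1$,*
$$
\|J_{F',G'}-J_{F,G}\|_{TV}\lesssim\mathcal B(F',F)+\mathcal B(G',G),\qquad\mathcal B=NW^2+E_{j_*}W+\sum_{j=1}^{j_*}E_jD_{j\sqrt N}.
$$

*Proof.* We must bound $\int_0^1\{H(\theta_{F'},\theta_{G'})-H(\theta_F,\theta_G)\}\,du$ uniformly in $A$. Expand $H$ to first order around $(\theta_F,\theta_G)=(\theta_F,\Phi(\theta_F))$. By (8), the remainder is absorbed by the two terms $NW^2$. The two linear terms are symmetric, so consider $\int w(\theta_F)(\theta_{F'}-\theta_F)\,du$.

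Let $\bar w$ denote a primitive of $w$. Since $\|w'\|_\infty\lesssim N$, this term equals $\int\bar w\,d(F'-F)+O(NW^2)$. Put $w_0=0$ and $w_j=\mathcal K_{j\sqrt N}*w$. The function $w$ is odd and periodic, so $\bar w_j$ is a cosine polynomial of degree at most $j\sqrt N$.

Lemma A.2, used with a constant between $\kappa'$ and $\kappa$, and the bound $\|w\|_\infty\lesssim\sqrt N$ give
$$
\|w-w_j\|_\infty+\|w_j-w_{j-1}\|_\infty\lesssim E_j\qquad(j\ge1).
$$
By (5), the piece $\bar w_j-\bar w_{j-1}$ contributes $O(E_jD_{j\sqrt N})$. The last piece $\bar w-\bar w_{j_*}$ has Lipschitz constant $O(E_{j_*})$, so it contributes $O(E_{j_*}W)$. ∎

The final lemma turns this into a risk bound that serves for both estimators.

**Lemma A.4.** *Let $a\ge0$, $0<\nu\le1$ and $m_\nu=\min\{N,\log(e/\nu)\}$. For an event $\mathcal E$, write $\|X\|_{\mathcal E}=(\mathbb E X^2 1_{\mathcal E})^{1/2}$. Suppose that, for all $k\in[\sqrt N,\sqrt{Nm_\nu}]$, both $(\hat F,F)$ and $(\hat G,G)$ satisfy*
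$$
\|D_k\|_{\mathcal E}\lesssim a+N^{-(1+\alpha)/2}\sqrt\nu/\lambda_k,\qquad\|W\|_{\mathcal E}\lesssim\|D_k\|_{\mathcal E}+k^{-1-\alpha}.
$$
*Then, for $(F,G)\in\mathcal H$ and $0<\kappa_-<\kappa$, the plug-in conversion satisfies*
$$
\mathbb E\,\mathcal L1_{\mathcal E}\lesssim\sqrt Na+N^{-\alpha/2}\nu^{\kappa_-/2}+N^{-\alpha}m_\nu^{-1-\alpha}.
$$

*Proof.* Choose $\kappa'<\kappa$ and $\varepsilon>0$ with $(1-\varepsilon)^2\kappa'>\kappa_-$. As $\mathcal L\le1$, we may assume that $\sqrt Na\le1$ and $N\ge\varepsilon^{-2}$. Take
$$
j_*=\max\Big\{1,\Big\lfloor\min\big(\varepsilon\sqrt N,\ (1-\varepsilon)\sqrt{\log(1/\nu)}\big)\Big\rfloor\Big\}.
$$
Then $j_*^2\le m_\nu$ and $j_*^2\asymp m_\nu$. Let $\beta=(1-\varepsilon^2)^{-1}$. By (3), $1/\lambda_{j\sqrt N}\lesssim e^{\beta j^2/2}$ for $j\le j_*$. Also $\sqrt\nu\lesssim\exp\{-j_*^2/(2(1-\varepsilon)^2)\}$, and $(1-\varepsilon)^{-2}>\beta$. Hence, for some $c>0$,
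$$
\|D_{j\sqrt N}\|_{\mathcal E}\lesssim a+N^{-(1+\alpha)/2}e^{-cj_*^2-\beta(j_*^2-j^2)/2},\qquad\|W\|_{\mathcal E}\lesssim a+N^{-(1+\alpha)/2}j_*^{-1-\alpha}.
$$
Insert these in Lemma A.3. Since $\sum_jE_j\lesssim\sqrt N$ and $\beta>\kappa'$, we obtain
$$
\mathbb E\,\mathcal B1_{\mathcal E}\lesssim\sqrt Na+N^{-\alpha/2}e^{-\kappa'j_*^2/2}+N^{-\alpha}j_*^{-2-2\alpha}.
$$
If the minimum defining $j_*$ is $\varepsilon\sqrt N$, the middle term is $\lesssim N^{-1-2\alpha}$ and is absorbed by the last. Otherwise it is $\lesssim N^{-\alpha/2}\nu^{\kappa_-/2}$. Now apply (1). ∎

## B. Proofs of Main Paper Theorems: Upper Bounds

### B.1. Theorem 3.1

Equal marginals give $\Delta_k=0$ for $k\le N$, so $W\lesssim N^{-1-\alpha}$ by Lemma A.1. Apply Lemma A.3 with $j_*=\lfloor\sqrt N\rfloor$. Every $D_{j\sqrt N}$ vanishes and $E_{j_*}\lesssim N^{-\alpha}$. Hence $\mathcal B\lesssim N^{-1-2\alpha}$. ∎

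### B.2. Theorem 3.2

Take $F'=\tilde F$ and $V^2=\sum_{k\le N}v_k\lambda_k^2\Delta_k^2$. Since $p_F\le L/(N+1)$, we have $\operatorname{Var}Q_k(Y)\le L$. The true $F$ is feasible, so the triangle inequality gives $\mathbb EV^2\le4L\sum_kv_k/n\lesssim1/n$.

We have $i^2v_i\ge1$ for all $i$, and $i^2v_i\ge\sqrt N/2$ for $i\ge\sqrt N$. Therefore
$$
D_k\lesssim V\big(1+N^{-1/4}/\lambda_k\big)\qquad(k\le N).
$$
Together with Lemma A.1, this verifies the hypotheses of Lemma A.4 on the whole sample space, with $a=n^{-1/2}$ and $\nu=\min\{1,N^{\alpha+1/2}/n\}$. When $\nu=1$, only $k=\sqrt N$ has to be checked, and there $D_k\lesssim V$.

It remains to replace $m_\nu$ by $m$. If $\nu\le n^{-1/2}$, then $m_\nu\ge m/2$. Otherwise $N^{-\alpha}\le\sqrt{N/n}$. In both cases the risk is $\lesssim r(\kappa_-)$. ∎

### B.3. Theorem 3.4

The bound is trivial for bounded $N$, so assume that $N$ is large. Condition (2) implies $N\le n^{2/3}$ and $K/n\le\mu K^{-2\alpha}$. By (3), we can fix a small $c_0>0$ such that $\Lambda=\lfloor c_0K\rfloor$ satisfies $1/\lambda_\Lambda\lesssim n^{b/8}$.

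**Step 1: The optimality equation.** A maximizer $\hat F$ exists by weak compactness and upper semicontinuity. Put $p=p_F$, $q=p_{\hat F}$ and $S(\gamma)=\sum_y\hat p(y)p_A(y|\gamma)/q(y)$. Differentiate the objective along $(1+tv)\,d\hat F$, for bounded $v$ with $\int v\,d\hat F=0$. As $\int S\,d\hat F=1$, this gives
$$
(1+\mu-S)\,d\hat F=\mu\,d\gamma.
$$
The polynomial $1+\mu-S$ thus has an integrable reciprocal, so it has no zero on $[0,1]$. Hence $\hat F$ has a density $\hat f$, and $S+\mu/\hat f=1+\mu$.

Multiply this equation by $\delta=\hat f-f$ and integrate, to get $\sum_y\hat p(q-p)/q+\mu\int\delta/\hat f=0$. With $\xi=\hat p/p-1$ and $I=\int\delta^2/(f\hat f)\,d\gamma$, this rearranges to
$$
\sum_y(1+\xi)\frac{(q-p)^2}q+\mu I=\sum_y\xi\,(q-p)+\mu\int\frac\delta f\,d\gamma.\tag{10}
$$

**Step 2: Bounding the right side.** Define
$$
X^2=(N+1)\sum_y(q-p)^2=\sum_k\lambda_k^2\Delta_k^2,\qquad X_1^2=\sum_y\frac{(q-p)^2}q.
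$$
By (4), $\sum_y\xi(q-p)=\sum_k\lambda_k\Delta_k\xi_k$, where $\xi_k=(N+1)^{-1}\sum_y\xi(y)Q_k(y)$. Since $p\ge1/\{L(N+1)\}$, we have $\mathbb E\xi_k^2\le L/n$.

Let $K_*=\min\{N,\lceil\sqrt{10(N+1)\log n}\,\rceil\}$, so that $K_*\lesssim K$ and $\lambda_k\le n^{-5}$ for $k>K_*$. If $\max|\xi|\le1/2$, the terms with $k>K_*$ add up to $O(n^{-3})$. The other terms add up to at most $X(\sum_{k\le K_*}\xi_k^2)^{1/2}$.

By Jackson's theorem, $1/f$ is uniformly within $CK^{-\alpha}$ of a bounded polynomial of degree at most $\Lambda$. The integral of this polynomial against $\delta$ is $O(X/\lambda_\Lambda)$. By Cauchy–Schwarz, $\int|\delta|\le\sqrt{LI}$. So when $\max|\xi|\le1/2$, (10) gives
$$
\tfrac12X_1^2+\mu I\le\Gamma X+C\mu K^{-\alpha}\sqrt I+Cn^{-3},\qquad\Gamma=\Big(\sum_{k\le K_*}\xi_k^2\Big)^{1/2}+C\mu n^{b/8}.\tag{11}
$$
By (2), $\mathbb E\Gamma^2\lesssim K/n+\mu^2n^{b/4}\lesssim\mu K^{-2\alpha}$.

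**Step 3: Solving the inequality.** Since $(N+1)\max q\le L+\sqrt{N+1}\,X$, we have $X^2\le X_1^2(L+\sqrt{N+1}\,X)$. Thus
$$
X\le\sqrt LX_1+\sqrt{N+1}\,X_1^2 .
$$
Let $\mathcal E_1$ be the event that $\max|\xi|\le1/2$ and $\sqrt{N+1}\,\Gamma\le1/4$. On $\mathcal E_1$, substitution in (11) gives $X_1^2+\mu I\lesssim\Gamma^2+\mu K^{-2\alpha}\lesssim1/N$, and so $X\lesssim X_1$. Therefore
$$
\mathbb E\,(X^2+\mu I)1_{\mathcal E_1}\lesssim\mu K^{-2\alpha}.\tag{12}
$$
The Chernoff and Markov inequalities give
$$
\mathbb P(\mathcal E_1^c)\lesssim Ne^{-cn/N}+N\mu K^{-2\alpha}\lesssim n^{-b}N^{-\alpha}.
$$
Put $\eta=X/\lambda_\Lambda$, and let $\mathcal E_2$ be the part of $\mathcal E_1$ on which $\eta\le n^{-b/8}K^{-1-\alpha}$. By (12) and Markov's inequality,
$$
\mathbb P(\mathcal E_1\setminus\mathcal E_2)\lesssim n^{b/2}K^2\mu\le n^{-b/2}N^{-\alpha}\log n.
$$
Hence $\mathbb P(\mathcal E_2^c)\lesssim N^{-\alpha}m^{-1-\alpha}$.

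**Step 4: Bounding $W$ on $\mathcal E_2$.** We have no uniform bound on $\hat f$, so we control its mass locally. For polynomials $u$ of degree at most $\Lambda$,
$$
\Big|\int u\,\delta\,d\gamma\Big|\le\eta\,\|u\|_{L^2(d\gamma)}.\tag{13}
$$
Let $M$ be the convolution of $(1+|x|)^{-4}$ with $(\sin(x/4)/x)^4$. Then $M(x)\asymp(1+|x|)^{-4}$, and the Fourier transform of $M$ vanishes outside $[-1,1]$. For $\theta\in[0,\pi]$, the function
$$
M_\theta(t)=\sum_{j\in\mathbb Z}\big\{M(\Lambda(\theta-t-2\pi j))+M(\Lambda(\theta+t-2\pi j))\big\}
$$
is a bounded cosine polynomial in the angle $t$, of degree at most $\Lambda$. Put $s_\theta=(\sin\theta+1/\Lambda)/\Lambda$. Then $\int M_\theta\,d\gamma\lesssim s_\theta$ and $\int_0^\pi M_\theta(t)\,d\theta\lesssim1/\Lambda$. Since $\eta\le1/\Lambda\le\sqrt{s_\theta}$, (13) gives
$$
\int M_\theta\,d\hat F\lesssim s_\theta+\eta\sqrt{s_\theta}\lesssim s_\theta.\tag{14}
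$$

Extend $U$ to an odd $2\pi$-periodic function. Integration by parts gives
$$
(U-\mathcal K_\Lambda*U)(\theta)=\int T(\Lambda(\theta-t))\,dU(t),\qquad T(x)=1\{x>0\}-\int_{-\infty}^x\mathcal K .
$$
As $|T|\lesssim M$, Cauchy–Schwarz and (14) yield
$$
(U-\mathcal K_\Lambda*U)(\theta)^2\lesssim\Big(\int M_\theta|\delta|\,d\gamma\Big)^2\lesssim s_\theta\int M_\theta\frac{\delta^2}{f\hat f}\,d\gamma.
$$
By (13), the $k$th sine coefficient of $U$ is $O(\eta/k)$ for $k\le\Lambda$. Hence $\|\mathcal K_\Lambda*U\|_\infty\lesssim\eta\log n$. The region $\sin\theta\ge1/\Lambda$ therefore contributes $O(I/\Lambda^2+\eta^2\log^3n)$ to (6).

For $\theta$ near $0$ with $\sin\theta<1/\Lambda$, (14) gives $|U(\theta)|\lesssim\Lambda^{-2}$. Cauchy–Schwarz gives
$$
U(\theta)^2\le LI\,\hat F(\sin^2(\theta/2))\lesssim I\,(\theta^2+|U(\theta)|).
$$
So the integrand in (6) is $O(I/\Lambda)$ on this interval, which has length $O(1/\Lambda)$. The endpoint $\pi$ is symmetric. Altogether $W^2\lesssim IK^{-2}+K^{-2-2\alpha}$, and (12) gives $\|W\|_{\mathcal E_2}\lesssim K^{-1-\alpha}$.

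**Step 5: Conclusion.** Let $\mathcal E$ be the intersection of the events $\mathcal E_2$ for the two samples. We have $D_k\lesssim X(1+N^{-1/2}/\lambda_k)$ for $k\le N$, and $m_\mu\asymp m$ by (2). By (12) and Step 4, Lemma A.4 applies with $\nu=\mu$ and $a=\sqrt\mu\,N^{-\alpha/2}$. Since $\sqrt Na\le n^{-b/2}N^{-\alpha}$ and $\mathbb P(\mathcal E^c)\lesssim N^{-\alpha}m^{-1-\alpha}$, the risk bound follows.

In (a) and (b), condition (2) holds for some $b>0$ and all large $n$. In (a), $\mu\le(\log n)^{\alpha+1/2}N^{\alpha+1/2}/n$, and the logarithm is absorbed by using a slightly larger $\kappa_-$. In (b), take $\kappa_->2\alpha\tau$, so that the first term of the bound dominates. ∎

### B.4. Theorem 3.5

Again assume that $N$ is large. For $k\le N/2$, let $t_k(Y)$ be the unbiased estimator of the polynomial $u(\gamma)=\cos k\theta$. The Hoeffding decomposition in the $N$ item responses gives
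$$
\mathbb E\{t_k(Y)^2\mid\gamma\}=\sum_{j=0}^k\frac{\{\gamma(1-\gamma)\}^j\,u^{(j)}(\gamma)^2}{j!\,N(N-1)\cdots(N-j+1)}.
$$
For $j\ge1$, consider the complex disc of radius $(j/k)\sqrt{\gamma(1-\gamma)}$ around $\gamma\in(0,1)$. The inequality $|\gamma+z|\le\gamma+\operatorname{Re}z+|z|^2/(2\gamma)$, its analogue for $1-\gamma$, and (7) show that $|\operatorname{Im}\theta|\le j/k$ on this disc. Hence $|u|\le e^j$ there. Cauchy's estimate bounds the $j$th numerator by $(ek)^{2j}$, so $\mathbb Et_k(Y)^2\le e^{Ck^2/N}$ for every $F$.

Take $\Lambda=\lfloor c_0K\rfloor$ with $c_0\le1/2$ so small that $e^{C\Lambda^2/N}\le n^{1/4}$. Let $\hat F$ minimize $\sum_{k\le\Lambda}k^{-2}(\int\cos k\theta\,dF'-\bar t_k)^2$ over all distributions, where $\bar t_k$ is the sample mean of $t_k$.

By convolution with $\mathcal K_\Lambda$, every 1-Lipschitz function of $\theta$ is within $O(1/\Lambda)$ of some $\sum_{k\le\Lambda}c_k\cos k\theta$ with $\sum k^2c_k^2\lesssim1$. Kantorovich duality and Cauchy–Schwarz then give
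$$
\mathbb E\int_0^1|\theta_{\hat F}-\theta_F|\,du\lesssim\Lambda^{-1}+n^{-1/2}\big(1+N^{-1/4}n^{1/8}\big).
$$
By (8), $H$ is $O(\sqrt N)$-Lipschitz. The risk is therefore $\lesssim m^{-1/2}+\sqrt{N/n}+n^{-1/8}$, and the last term is absorbed by the first. ∎

## C. Proofs of Main Paper Theorems: Lower Bounds

In each construction $F$ is fixed and only $G$ varies. The loss is then exactly the total variation distance between $p_F(y)\hat p(z|y)$ and $J_{F,G}$. We use the lemmas of Le Cam and Assouad (Tsybakov, 2009, Chapter 2). Both rest on the fact that two hypotheses with $\chi^2$ divergence $O(1/n)$ per observation have total testing error bounded away from zero.

In Sections C.1–C.3 we take $G_a(x)=x+a(x)$, with $a(0)=a(1)=0$ and $\|a'\|_{C^\alpha}$ small. Such a perturbation multiplies the relative efficiency at each quantile by $1+O(\|a'\|_\infty)$. By (4), any two such perturbations satisfy
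$$
\chi^2(p_{G_a},p_{G_{\tilde a}})\le2\sum_k\lambda_k^2\langle a'-\tilde a',P_k\rangle^2.\tag{15}
$$
Write $\psi=F^{-1}$ and $J_a(A)=\sum_{y,z}A(y,z)J_{F,G_a}(y,z)$. The identity
$$
h(s,G^{-1}(u))=h(s,0)+\int_0^1\partial_2h(s,x)\,1\{G(x)<u\}\,dx
$$
gives the exact formula
$$
J_a(A)-J_0(A)=-\int_0^1\int_x^{x+a(x)}\partial_2h(\psi(u),x)\,du\,dx.\tag{16}
$$
We also use $\partial_2h(s,x)=N\,\mathbb E\{A(Y,Z'+1)-A(Y,Z')\}$, where $Y\sim\mathrm{Bin}(N,s)$ and $Z'\sim\mathrm{Bin}(N-1,x)$ are independent. Fix a nonzero smooth function $\vartheta\ge0$ supported in $[-\frac14,\frac14]$. Below, $c_0$ is a small positive constant.

### C.1. The last term of $r$

Let $F$ be uniform and $a(x)=c_0n^{-1/2}x(1-x)$. Both $(F,G_0)$ and $(F,G_a)$ lie in $\mathcal H$, and (15) is $O(1/n)$. Take $t=N^{-1/2}$ and $A(y,z)=\sin(t(y-z))$. Then
$$
\partial_2h(s,x)=-2N\sin(t/2)\,\mathbb E\cos\big(t(Y-Z'-\tfrac12)\big).
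$$
If $|s-x|\le t/2$, then $\mathbb E(Y-Z'-\frac12)^2\le3N/2$, so the expected cosine is at least $1/4$. By (16),
$$
J_a(A)-J_0(A)\gtrsim\sqrt N\int a\gtrsim\sqrt{N/n}.
$$
Le Cam's lemma gives $\mathcal R_{n,N}\gtrsim\sqrt{N/n}$. ∎

### C.2. The first term of $r$, and Theorem 3.1

Let $F$ be uniform, and let $k$ be an integer with $\sqrt N\le k\le N$. Consider
$$
a(x)=c_0k^{-1-\alpha}\sum_{j=1}^{2k}\sigma_j\,\vartheta\big(2kx-j+\tfrac12\big),\qquad\sigma\in[-1,1]^{2k}.
$$
Requiring $a$ to be orthogonal to all polynomials of degree less than $k$ imposes $k$ linear equations on $\sigma$. An extreme point of this section of the cube has at least $k$ coordinates equal to $\pm1$. For such a point, $\int a^2\gtrsim k^{-2-2\alpha}$ and $\langle a',P_i\rangle=0$ for $i\le k$. Also $(F,G_{\pm a})\in\mathcal H$.

Take $t=N^{-1/2}$ and $A(y,z)=\cos(t(y-z))$. With $Y'\sim\mathrm{Bin}(N-1,s)$, the same second moment bound as in Section C.1 gives
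$$
\partial_1\partial_2h(s,x)=N^2(2-2\cos t)\,\mathbb E\cos(t(Y'-Z'))\gtrsim N\qquad\text{for }|s-x|\le t/2.
$$
Adding (16) for $a$ and $-a$, we obtain
$$
2J_0(A)-J_a(A)-J_{-a}(A)=\int_0^1\int_0^{|a(x)|}\{\partial_2h(x+v,x)-\partial_2h(x-v,x)\}\,dv\,dx\gtrsim N\int a^2.
$$
So one of $J_{\pm a}$ is at distance $\gtrsim Nk^{-2-2\alpha}$ from $J_0$.

With $k=N$ the marginals coincide, which completes the proof of Theorem 3.1. With $k=\min\{N,\lceil\sqrt{(N+1)\log n}\,\rceil\}\asymp K$, (3) shows that (15) is $O(1/n)$. Hence
$$
\mathcal R_{n,N}\gtrsim NK^{-2-2\alpha}=N^{-\alpha}m^{-1-\alpha}.
$$

The calculation remains valid with $k=N$ and amplitude $c_0/N$ in place of $c_0k^{-1-\alpha}$. Then $G_{\pm a}$ are still distributions with the same score distribution as $G_0$. This proves the remark after Theorem 3.4. ∎

### C.3. The middle term of $r$

Put $\nu=N^{\alpha+1/2}/n$. We must show that $\mathcal R_{n,N}\gtrsim N^{-\alpha/2}\nu^{\kappa_+/2}$. This follows from Section C.1 if $\nu\ge N^{-1/2}$ or if $n$ is bounded. It follows from Section C.2 if $N\le n^{c_1}$ for a small constant $c_1>0$. So assume that $n$ is large, $N\ge n^{c_1}$ and $\nu\le N^{-1/2}$. We call a quantity *negligible* if it is $O(n^{-C})$ for every $C$. Fix a small $\varepsilon\in(0,1/4)$.

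**Step 1: A pair with nearly extreme efficiency.** Choose a smooth function $v$, compactly supported in $(0,\pi)$ and symmetric about $\pi/2$, with
$$
v(\pi/2)=1,\qquad-\rho^{-1/2}\le v\le1,\qquad\int v=0.
$$
For $1\le R<\sqrt\rho$, let $\psi$ be the increasing bijection of $[0,1]$ whose derivative in angular coordinates is $1+(R-1)v$. Put $F=\psi^{-1}$.

The map $\psi$ is the identity near the endpoints, and its derivatives are bounded uniformly in $R$. So $F\in\mathcal F$ once $L\ge L_0(\alpha,\rho)$. The relative efficiency of $(F,G_0)$ stays in a compact subset of $(1/\rho,\rho)$, and $\psi'(1/2)=R$. Choose $R$ and a fixed interval $\mathcal I$ around $1/2$ such that, on $\mathcal I$,
$$
\frac1{1+\psi'(x)^2}\le\kappa+\varepsilon,\qquad\frac{d\theta}{dx}=\frac1{\sqrt{x(1-x)}}\le2(1+\varepsilon).
$$

**Step 2: The perturbations.** Place $\asymp1/d$ disjoint cells $\mathcal I_j$ of length $d=N^{-1/2+\varepsilon}$ in $\mathcal I$, with centers $x_j$. Define
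$$
k_0^2=(N+1)\log(N^\varepsilon/\nu),\qquad k=2(1+2\varepsilon)k_0,\qquad a_j(x)=c_0k^{-1-\alpha}\,\vartheta\Big(\frac{x-x_j}d\Big)\cos\big(k(x-x_j)\big).
$$
Then $k^2\asymp N\log n$ and $kd\ge N^\varepsilon$. For binary vectors $\sigma$, put $a_\sigma=\sum_j\sigma_ja_j$. We have $\|a_\sigma'\|_{C^\alpha}\lesssim c_0$ and $\|a_\sigma'\|_\infty\to0$, so $(F,G_{a_\sigma})\in\mathcal H$.

**Step 3: Neighbors cannot be distinguished.** For $i\le k_0$, the polynomial $P_i(x)$ is a combination of the functions $\cos(l\theta(x))$, $l\le k_0$, with polynomially bounded coefficients. On $\mathcal I$, each phase $kx\pm l\theta(x)$ has derivative at least $2\varepsilon k_0$ and higher derivatives $O(k)$. Every integration by parts therefore gains a factor $1/(kd)$, and $\langle a_j',P_i\rangle$ is negligible.

For $i>k_0$, (3) gives $\lambda_i^2\le\nu N^{-\varepsilon}$. Also $\|a_j'\|_2^2\lesssim dN^{-\alpha}$, and $\nu N^{-\varepsilon}\cdot dN^{-\alpha}=1/n$. So (15) is $O(1/n)$ for two vectors $\sigma$ that differ in one coordinate.

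**Step 4: Neighbors have different conversions.** Put $R_j=\psi'(x_j)$ and $t_j=k/\{N(1+R_j^2)\}$, and use the complex test functions
$$
A_j(y,z)=1\{z/N\in\mathcal I_j\}\,e^{it_j(R_jy+z)}.
$$
They satisfy $\sum_j|A_j|\le1$. In (16), only points $x$ in the middle half of a cell contribute. For such $x$, Hoeffding's inequality shows that $Z'/N$ and $(Z'+1)/N$ lie in that cell, except with negligible probability. Up to a negligible error, we therefore have $J_{a_\sigma}(A_j)-J_0(A_j)=\sigma_jT_j$, where
$$
T_j=-\int\int_x^{x+a_j(x)}\partial_2h_j(\psi(u),x)\,du\,dx,\qquad h_j(s,x)=(1-s+se^{it_jR_j})^N(1-x+xe^{it_j})^N.
$$

We have $\partial_2h_j=iNt_jh_j\,(1+o(1))$ and
$$
\log(1-x+xe^{it})=ixt-\tfrac12x(1-x)t^2+O(t^3).
$$
On the region of integration, $\psi(u)=\psi(x_j)+R_j(x-x_j)+O(d^2+k^{-1-\alpha})$. The quantities $Nt_j^3$, $Nt_j^2d$, $kd^2$ and $k^{-\alpha}$ all tend to zero. Hence, uniformly,
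$$
\partial_2h_j(\psi(u),x)=C_j\,e^{ik(x-x_j)}(1+o(1)),\qquad|C_j|\ge Nt_j\exp\Big\{-\frac{k^2}{8N(1+R_j^2)}\Big\},
$$
where $C_j$ does not depend on $(u,x)$. Moreover $\int|a_j|\lesssim k^{-1-\alpha}d$, and
$$
\int a_j(x)e^{ik(x-x_j)}dx=\tfrac12c_0k^{-1-\alpha}d\,\Big(\int\vartheta+o(1)\Big).
$$
Using the definition of $k$, and then $N^{-\varepsilon}\ge\nu^{2\varepsilon}$, we obtain
$$
|T_j|\gtrsim dk^{-\alpha}(\nu N^{-\varepsilon})^{(1+2\varepsilon)^2(\kappa+\varepsilon)/2}\ge dk^{-\alpha}\nu^{(1+2\varepsilon)^3(\kappa+\varepsilon)/2}.
$$

**Step 5: Conclusion.** Given an estimated conversion, let $\hat J(y,z)=p_F(y)\hat p(z|y)$. Let $\hat\sigma_j\in\{0,1\}$ minimize $|\hat J(A_j)-J_0(A_j)-\hat\sigma_jT_j|$. Up to a negligible error,
$$
2\mathcal L\ge\sum_j|\hat J(A_j)-J_{a_\sigma}(A_j)|\ge\tfrac12\sum_j|T_j|\,1\{\hat\sigma_j\ne\sigma_j\}.
$$
By Step 3 and Assouad's lemma,
$$
\mathcal R_{n,N}\gtrsim(N\log n)^{-\alpha/2}\,\nu^{(1+2\varepsilon)^3(\kappa+\varepsilon)/2}.
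$$
Choose $\varepsilon$ with $(1+2\varepsilon)^3(\kappa+\varepsilon)<\kappa_+$. The logarithm is absorbed because $\nu\le n^{-c_1/2}$. This completes the proof of Theorem 3.2. Corollary 3.3 follows by letting $\kappa_\pm\to\kappa$. ∎

### C.4. Theorem 3.5

Section C.1 supplies the term $\sqrt{N/n}$. For a fixed estimator, the risk is continuous under weak convergence of $(F,G)$, and harmonizable pairs are weakly dense. We may therefore use arbitrary distributions. Take $F=\frac12(\delta_0+\delta_1)$, $t=N^{-1/2}$, and
$$
g(x)=\mathbb E\big\{\sin(t(Z-N/2))\mid\zeta=x\big\},\qquad u(x)=\operatorname{sign}(x-\tfrac12)\,g(x).
$$
The function $g$ is odd about $1/2$, and $g'(1/2)\asymp\sqrt N$ by the calculation in Section C.1. By (8), the function $u-g'(\frac12)|x-\frac12|$ has an $O(N)$-Lipschitz derivative in the angular coordinate. By the theorems of Jackson and Bernstein, the uniform distance from $u$ to the polynomials of degree $k$ is at least
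$$
c\sqrt N/k-CN/k^2.
$$
For $k=\lceil C_1K\rceil$ with $C_1$ large, this is $\gtrsim m^{-1/2}$.

By the Hahn–Banach theorem, there are distributions $G^0,G^1$ with the same first $k$ moments and with $\int u\,d(G^1-G^0)\gtrsim m^{-1/2}$. Since $u$ is symmetric about $1/2$, we may symmetrize both. For $A(y,z)=\operatorname{sign}(y-N/2)\sin(t(z-N/2))$ and any symmetric $G$,
$$
\sum_{y,z}A(y,z)J_{F,G}(y,z)=\int u\,dG.
$$
So the two joint distributions are at distance $\gtrsim m^{-1/2}$. For $C_1$ large, (3) and (4) give $\|p_{G^1}-p_{G^0}\|_{TV}\le(N+1)n^{-5}\le1/(2n)$. Le Cam's lemma completes the proof. ∎
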